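# On the Sublinear Convergence of the Self-Scaling BFGS Method on Singular Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-scaling BFGS method multiplies the inverse Hessian approximation $H_i$ by $\gamma_i=s_i^TH_i^{-1}s_i/s_i^Ty_i$ before each update. It has been suggested for problems with a singular Hessian at the solution, where a linear rate is expected. We show that with inexact line searches it can miss this rate at the simplest kind of singularity.

Let $f$ be any convex $C^5$ function of $n\ge2$ variables whose Hessian at the minimizer has rank $n-1$, with positive fourth derivative along the null direction. We construct a starting point, a starting matrix and strong Wolfe steps for which the error after $k$ iterations is at least $\exp(-Ck^{1/n})$ for every $k\ge1$. The exponent is exact: on these functions, and on all convex polynomials with a unique minimizer, every strong Wolfe run eventually has error at most $\exp(-ck^{1/n})$. For $n\ge3$ the error can stay above $\exp(-Ck^{1/(n-1)})$ even if the unit step is taken whenever it is acceptable. The loss is caused by the scaling, since the unscaled method with strong Wolfe steps is R-linearly convergent on the functions covered by our lower bounds.

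## 1. Introduction

We study the speed of a scaled quasi-Newton method for the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is smooth and convex and has a unique minimizer $x_*$. Background may be found in Dennis and Moré [6].

Write $g_i=\nabla f(x_i)$, $s_i=x_{i+1}-x_i$ and $y_i=g_{i+1}-g_i$. From a point $x_0$ and a symmetric positive definite matrix $H_0$, the methods in question compute

$$x_{i+1}=x_i-\lambda_iH_ig_i,\tag{1.2}$$

$$H_{i+1}=\gamma_iV_i^TH_iV_i+\frac{s_is_i^T}{s_i^Ty_i},\qquad V_i=I-\frac{y_is_i^T}{s_i^Ty_i}.\tag{1.3}$$

The choice $\gamma_i\equiv1$ gives the BFGS method. Oren and Luenberger [11] proposed an interval of other values, whose upper end is

$$\gamma_i=s_i^TH_i^{-1}s_i\,/\,s_i^Ty_i.\tag{1.4}$$

By the *self-scaling BFGS method* we always mean (1.2–4). The step length $\lambda_i>0$ must obey the strong Wolfe conditions

$$f(x_{i+1})\le f(x_i)+\beta_1g_i^Ts_i,\qquad |g_{i+1}^Ts_i|\le\beta_2|g_i^Ts_i|,\tag{1.5}$$

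where $0<\beta_1<\beta_2<1$ and $\beta_1<1/2$ are arbitrary but fixed. The weak form of the second condition is $g_{i+1}^Ts_i\ge\beta_2g_i^Ts_i$. An infinite sequence generated in this way is called a *run*.

When $\nabla^2f(x_*)$ is nonsingular, the theory does not favor scaling. Schnabel [13] observed that Q-superlinear convergence with unit steps forces the factors (1.4) to tend to 1. Nocedal and Yuan [10] proved that the method converges globally on convex functions, but found an example in which a superlinear rate needs step lengths tending alternately to 2 and 1/2. Al-Baali [1] recovers superlinear convergence by restricting the factors.

Singular problems have seemed more promising, because scaling did well on them in the tests of Brodlie [3] and of Shanno and Phua [14]. Schnabel [13, Example 5.1] exhibited runs on even powers of one variable that converge linearly with a constant $\gamma_i\ne1$. He expected this behavior of $\gamma_i$ to be typical of singular problems, and left undecided whether the scaled method is better or worse there than the BFGS.

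Other linear rates at singular solutions are known, for Broyden's method near certain singular roots [5] and for the unit-step BFGS method on powers of a quadratic [8]. Among negative results, Asl and Overton [2] show that scaling can harm the memoryless BFGS method on a nonsmooth function. Ding, Jin, Yang and Zhou [7] give a lower bound for the BFGS method on smooth convex functions, with a dimension that grows with the number of iterations. We know of no published result that determines the rate of (1.2–5) at a singular minimizer in two or more variables.

We determine the worst-case rate for the least degenerate singular minimizers. Call $f$ *simply singular* if $n\ge2$, $f$ is convex and $C^5$, $\nabla^2f(x_*)$ has rank $n-1$, and the fourth derivative of $f$ at $x_*$ along the null direction is positive. The basic example is

$$f(z,t)=\tfrac12\|z\|^2+\tfrac14t^4,\qquad z\in\mathbb R^{n-1},\ t\in\mathbb R.\tag{1.6}$$

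In Section 2 we prove that $f(x_k)-f(x_*)\le\exp(-ck^{1/n})$ for large $k$, on simply singular functions and on convex polynomials with a unique minimizer. Section 3 contains our main result: on *every* simply singular function some run is this slow, up to the value of $c$. For $n\ge3$ we also give sublinear runs obeying the rule, used in [12, 13], that $\lambda_i=1$ is taken whenever it is acceptable. In Section 4 we verify, for comparison, that every BFGS run on a simply singular function is R-linearly convergent. Section 5 summarizes the results and their limits.

## 2. A guaranteed rate of convergence for the self-scaling method

In this section we prove the upper bound. We begin with facts that are used throughout.

We take $x_*=0$ and $f(0)=0$, and put $f_i=f(x_i)$ and $\Delta_i=f_i-f_{i+1}$. Norms are Euclidean. The notation $X\asymp Y$ means that $X/Y$ lies between two positive constants. When the iteration index is omitted, $+$ marks the next iteration. Convexity and (1.5) give

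$$\omega_i:=-\frac{s_i^Ty_i}{g_i^Ts_i}\in[1-\beta_2,1+\beta_2],\qquad \Delta_i\asymp-g_i^Ts_i\asymp s_i^Ty_i.\tag{2.1}$$

The level sets of $f$ are bounded, so we also have the standard inequalities

$$\|y_i\|^2\le Cs_i^Ty_i,\qquad \Delta_i\ge c\,\frac{(g_i^Ts_i)^2}{\|s_i\|^2}\ge\frac{c\,\|g_i\|^2}{\operatorname{cond}H_i}.\tag{2.2}$$

As in [13, (2.9)], it is helpful to divide out the accumulated scaling. Let $\bar H_i$ be the multiple of $H_i$ that is positive definite with determinant one, and set

$$\bar B_i=\bar H_i^{-1},\qquad \nu_i=g_i^T\bar H_ig_i,\qquad q_i=s_i^T\bar B_is_i/s_i^Ty_i.$$

Since $\gamma_iH_i=q_i\bar H_i$, the matrix $H_{i+1}/q_i$ is the BFGS update of $\bar H_i$ for the pair $(s_i,q_iy_i)$. This update multiplies the determinant by $s_i^T\bar B_is_i/(q_is_i^Ty_i)=1$. Hence

$$H_{i+1}=q_i\bar H_{i+1},\qquad s_i=-\omega_iq_i\bar H_ig_i,\tag{2.3}$$

$$\bar H_+=V^T\bar HV+\frac{\bar Hgg^T\bar H}{\nu},\qquad \bar B_+=\bar B-\frac{gg^T}{\nu}+\frac{yy^T}{\omega^2\nu}.\tag{2.4}$$

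The methods are affine invariant. For a simply singular function we may therefore use coordinates $x=(z,t)$ in which $\nabla^2f(0)=\operatorname{diag}(I,0)$ and $f_{tttt}(0)=6$. The nonnegative function $f_{tt}$ vanishes at 0, so its gradient vanishes there too. Taylor's theorem then gives, for some $a\in\mathbb R^{n-1}$,

$$\nabla f(z,t)=(z+at^3,\ t^3)+O(t^4+|t|\|z\|+\|z\|^2),\tag{2.5}$$

$$f_{zz}=I+O(\|x\|),\quad f_{zt}=O(\|z\|+t^2),\quad f_{tt}=3t^2+O(|t|^3+|t|\|z\|+\|z\|^2).\tag{2.6}$$

It also shows that the ratio of $f$ to the function (1.6) tends to 1 at the origin.

The upper bound rests on a doubling property of $D(x,w)=f(x+w)-f(x)-\nabla f(x)^Tw$.

**Lemma 2.1** Let $f$ be simply singular, or a convex polynomial with a unique minimizer. Then there are a constant $C$ and a ball $U$ about 0 such that

$$D(x,\theta w)\le C\theta^2D(x,w)\qquad\text{whenever } x,\,x+w\in U \text{ and } |\theta|\le2.$$

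**Proof:** Let $\psi(\theta)=w^T\nabla^2f(x+\theta w)w\ge0$. We have $D(x,w)=\int_0^1(1-\theta)\psi(\theta)\,d\theta$, and it suffices to bound $\max_{[-2,2]}\psi$ by a multiple of this integral. For polynomial $f$ this is the equivalence of norms on a finite dimensional space.

Let $f$ be simply singular. If $w$ is within a small fixed angle of the $t$ axis and $U$ is small, then $\psi''\asymp\|w\|^4$. Since $\psi\ge0$, the integral is at least $c\|w\|^4$. Moreover $\psi$ differs from an affine function by $O(\|w\|^4)$, so the equivalence of norms for affine functions gives the bound. For all other $w$, after shrinking $U$, we have $\psi\asymp\|w\|^2$. ∎

The idea of the next proof is to pass to a subinterval of the iterations, shorter by a factor $O(\log(1/f_k))$, on which the steps are nearly conjugate to one more direction. In $n$ dimensions this cannot be done $n$ times.

**Theorem 2.2** Let $f$ be as in Lemma 2.1. There is a $c>0$, depending only on $f,\beta_1,\beta_2$, such that every run of the self-scaling BFGS method satisfies $f_k\le\exp(-ck^{1/n})$ for all sufficiently large $k$.

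**Proof:** We first recover the convergence result of [10]. Suppose $f_i\not\to0$. Then $\|g_i\|$ is bounded below, so $1/\nu_i\le C\operatorname{tr}\bar B_i$. By (2.2) and (2.4), $\operatorname{tr}\bar B_{i+1}\le(1+C\Delta_i)\operatorname{tr}\bar B_i$. The traces, and hence the condition numbers, are bounded. Now (2.2) bounds $\Delta_i$ below, which is impossible.

Discarding finitely many iterations, we may assume that $f_0\le1$ and $\{f\le f_0\}\subset U$. Put $L=\log(1/f_k)$, with $k$ so large that $L\ge1$ and $\|\bar B_0\|\le e^L$. The constants below depend only on $f,\beta_1,\beta_2$. We must show that $k\le(CL)^n$.

*(a) An identity.* Define

$$Q_i(x,x')=(x-x_i)^T\bar B_i(x'-x_i),\qquad Q_i(x)=Q_i(x,x),$$

$$d_i(x)=-g_i^T(x-x_i),\qquad \ell_i(x)=\frac{d_i(x)}{\sqrt{\nu_i}},\qquad \tilde\ell_i(x)=\frac{y_i^T(x-x_{i+1})}{\omega_i\sqrt{\nu_i}}.$$

Then $\ell_i(x)^2\le Q_i(x)$ by the Cauchy–Schwarz inequality, and $d_i(x)\ge f_i-f(x)$ by convexity. The matrix $\bar B_i-g_ig_i^T/\nu_i$ annihilates $s_i$, so (2.4) gives

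$$Q_{i+1}(x,x')=Q_i(x,x')-\ell_i(x)\ell_i(x')+\tilde\ell_i(x)\tilde\ell_i(x').\tag{2.7}$$

Suppose $f(x)\le f_{i+1}$. Write $w=x-x_i$, $d=d_i(x)\ge\Delta_i$ and $D=D(x_i,\cdot)$. Then $D(w)\le d$, $D(s_i)\le\Delta_i/\beta_1$ and $\nabla D(s_i)=y_i$. Since $D$ is convex and nonnegative, Lemma 2.1 gives, for $|\theta|\le1$,

$$\theta\,y_i^Tw\le D(s_i+\theta w)\le\tfrac12D(2s_i)+\tfrac12D(2\theta w)\le C(\Delta_i+\theta^2d).$$

Take $\theta=\pm\sqrt{\Delta_i/d}$, and recall that $y_i^Ts_i\le C\Delta_i$. We obtain a constant $A\ge1$ such that

$$\tilde\ell_i(x)^2\le A\,\frac{\Delta_i}{d_i(x)}\,\ell_i(x)^2\le A\,\ell_i(x)^2\qquad\text{if } f(x)\le f_{i+1}.\tag{2.8}$$

*(b) Crude bounds.* If $f(x)\le f_k/2$ and $i<k$, then (2.7–8) give $Q_{i+1}(x)\le(1+2A\Delta_i/f_i)Q_i(x)$. Since $\sum_{i<k}\Delta_i/f_i\le L$, we get $Q_i(x)\le e^{CL}$ on a ball of radius $c\sqrt{f_k}$ about 0. Applying this at $x$ and $-x$ shows that $\|\bar B_i\|\le e^{CL}$. As the determinant is one, $\|\bar H_i\|\le e^{CL}$ too.

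We also have $\|g_i\|\ge f_i/\|x_i\|$. With (2.2), it follows that $\nu_i$ and $\Delta_i$ lie in $[e^{-CL},e^{CL}]$ for $i<k$. In particular $k\le e^{CL}$.

*(c) A monotone quantity.* Put $\vartheta=1+1/(2A)$ and define $\kappa$ by $\vartheta^\kappa=2(1+A)$. For an interval of integers $I=[i_0,i_1)\subset[0,k)$ and $i\in I$, let

$$S_{ij}=\sum_{h=i}^{j-1}\ell_h(x_j)^2,\qquad \Phi_i=\max_{i<j\le i_1}\Delta_{j-1}^\kappa S_{ij}.$$

Then $\Phi_i$ is nonincreasing in $i$, and by (b) it lies in $[e^{-CL},e^{CL}]$. We claim that, for a constant $C_1\ge1$,

$$\Delta_{j-1}^\kappa S_{ij}\ge\tfrac12\Phi_i\quad\text{implies}\quad S_{ij}\le C_1Q_i(x_j).\tag{2.9}$$

To prove this, evaluate everything at $x_j$, and put $W_h=Q_h+\frac12\sum_{i\le h'<h}\ell_{h'}^2$. Thus

$$W_i=Q_i,\qquad W_j=\tfrac12S_{ij},\qquad W_{h+1}-W_h=\tilde\ell_h^2-\tfrac12\ell_h^2.$$

By (2.8), this increment is at most $AW_h$, and it is also at most $A^2\Delta_h^2/(2\nu_h)$. It can be positive only if $\Delta_h>(f_h-f_j)/(2A)$.

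Number the indices in $[i,j)$ with this last property backwards, as $j-1=h_1>h_2>\cdots$. At each of them $f_h-f_j\ge\vartheta(f_{h+1}-f_j)$, so $\Delta_{h_r}\ge\vartheta^{r-1}\Delta_{j-1}/(2A)$. Furthermore,

$$\Delta_h^2/\nu_h\le S_{i,h+1}\le\Phi_i/\Delta_h^\kappa\le2(\Delta_{j-1}/\Delta_h)^\kappa S_{ij}.$$

The increment at $h_r$ is therefore at most $C(2+2A)^{-r}S_{ij}$. Use this bound for $r>r_0$, and the bound $AW_h$ for $r\le r_0$. The result is

$$\tfrac12S_{ij}\le(1+A)^{r_0}Q_i+C2^{-r_0}S_{ij}.$$

A large constant $r_0$ gives (2.9).

*(d) Passing to a subinterval.* Fix $\varepsilon\in(0,1)$ with $(1+A)C_1\sqrt\varepsilon<1/n$. We can divide $I$ into at most $C_2L$ intervals, on each of which $\Phi$ varies by a factor of at most $1+\varepsilon$. Let $[i_0',i_1']$ be the longest, and set $I'=[i_0',i_1')$. If $|I|\ge2C_2L$, then $|I'|\ge|I|/(2C_2L)$.

Let $j\in(i_1',i_1]$ attain the maximum that defines $\Phi_{i_1'}$. For every $i\in I'$,

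$$\Delta_{j-1}^\kappa S_{i_1'j}\le\Delta_{j-1}^\kappa S_{ij}\le\Phi_i\le(1+\varepsilon)\Delta_{j-1}^\kappa S_{i_1'j}.$$

Together with (2.9), this yields

$$S_{ij}\le C_1Q_i(x_j),\qquad \sum_{h=i}^{i_1'-1}\ell_h(x_j)^2\le\varepsilon S_{ij}\qquad(i\in I').\tag{2.10}$$

*(e) Conclusion.* Suppose $k\ge(2C_2L)^n$. Applying (d) $n$ times produces nonempty intervals $[0,k)\supset I_1\supset\dots\supset I_n$ and indices $j_1,\dots,j_n$. Choose $i\in I_n$, and put $j_{n+1}=i+1$. The first inequality of (2.10) also holds for $j_{n+1}$.

Let $j=j_r$ and $j'=j_{r'}$ with $r<r'$. Then $[i,j')\subset I_r$ and $j'<j$. Sum (2.7) over $[i,j')$ and use $Q_{j'}(x_j,x_{j'})=0$. By (2.8) and (2.10),

$$|Q_i(x_j,x_{j'})|\le(1+A)\sqrt{\varepsilon S_{ij}S_{ij'}}<\tfrac1n\sqrt{Q_i(x_j)Q_i(x_{j'})}.$$

So the $n+1$ vectors $x_{j_r}-x_i$, normalized in the $\bar B_i$ inner product, have a strictly diagonally dominant Gram matrix. They are then linearly independent in $\mathbb R^n$, a contradiction. ∎

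## 3. Sublinearly convergent runs of the self-scaling method

We now show that the exponent in Theorem 2.2 cannot be improved for any simply singular function.

**Theorem 3.1** Let $f$ be simply singular. There are runs of the self-scaling BFGS method, with $x_0$ arbitrarily near $x_*$ and suitable $H_0$, of the following two kinds.

(i) For some $C$, $f_k\ge\exp(-Ck^{1/n})$ for all $k\ge1$.

(ii) Provided $n\ge3$: for some $C$, $f_k\ge\exp(-Ck^{1/(n-1)})$ for all $k\ge1$, and at every iteration the unit step violates even the weak Wolfe conditions.

The run consists of rounds. Each round has many short steps, which hardly change $t$, and one long step, which multiplies $t$ by a constant. During the short steps the leading block of $\bar H$ keeps $n-1$ widely separated eigenvalues. A step along one eigenvector undoes the progress made along all those with larger eigenvalues. The short steps can thus be nested like the digits of a counter, and round $J$ contains about $J^{n-1}$ of them.

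We need some notation. Let $m=n-1$, and fix $\eta,r$ with

$$0<2\eta<\min\{\beta_2,1-2\beta_1\},\qquad \beta_1<r^3<\beta_2.$$

Write $g=\rho(\zeta,1)$ with $\zeta\in\mathbb R^m$. Define the $m\times m$ matrix $K$, the vector $\tau$ and the number $\mu=1/\det K$ by

$$(w,w_0)^T\bar H(w,w_0)=(w+w_0\tau)^TK(w+w_0\tau)+\mu w_0^2.$$

With $\xi=\zeta+\tau$, $p=K\xi$ and $e=\tau^Tp+\mu$, we have

$$\bar Hg=\rho\,(p,e),\qquad \nu=\rho^2(p^T\xi+\mu).\tag{3.1}$$

Each round has a large parameter $R$, and during the round $t\asymp R^{-N}$. In expressions $R^C$ the exponent depends only on $n$. We call the state $(x,\bar H)$ *moderate* if $K$, $K^{-1}$, $\tau$, $\xi$ and $z/t^3$ are $O(R^C)$. We call a quantity *negligible* if it is $O(tR^C)$.

Only finitely many exponents occur. The number $N$ is chosen after them, so that negligible quantities are smaller than all the powers of $R$ with which we compare them. All statements are for sufficiently large $R$. By (2.5), in a moderate state $\rho/t^3-1$ and $\zeta-z/t^3-a$ are negligible.

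The first two lemmas describe the two kinds of step. For a step $s$, let $\varphi(\theta)=\nabla f(x+\theta s)^Ts/g^Ts$. Conditions (1.5) say that $\int_0^1\varphi\ge\beta_1$ and $|\varphi(1)|\le\beta_2$.

**Lemma 3.2 (short steps)** Suppose the state is moderate, $1/\|p\|=O(R^C)$, and $\omega$ is a number with $|1-\omega|\le2\eta$. Put

$$u=\frac p{\|p\|},\qquad P=I-uu^T,\qquad \chi=\frac{\mu}{p^T\xi},\qquad \hat q=\frac{p^T\xi+\mu}{\|p\|^2}.$$

Then the step $s=-\omega\hat q\bar Hg$ satisfies (1.5). Up to negligible errors, $t_+/t=1$, $q=\hat q$, and

$$K_+=PKP+\frac{uu^T}{\hat q},\quad p_+=(1-\omega)p-\hat qPKp,\quad \tau_+=\tau+\chi\xi,\quad \mu_+=(1+\chi)\mu.\tag{3.2}$$

**Proof:** Since $s=O(t^3R^C)$, formula (2.5) gives, for bounded $\theta$,

$$\nabla f(x+\theta s)=g-\theta\omega\hat q\rho\,(p,0)+O(t^4R^C).$$

Thus $\varphi(\theta)=1-\omega\theta$ up to a negligible error, and (1.5) follows from the choice of $\eta$. Also $\hat y=-y/(\omega\hat q\rho)$ differs negligibly from $(p,0)$.

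By (2.4), the new quantities are obtained from the old ones and $\hat y$ by a fixed sequence of arithmetic operations. The operands are $O(R^C)$. The divisors are $\hat y^T(p,e)$, $p^T\xi+\mu$, $\rho_+/\rho$ and $\det K_+$, and their reciprocals are $O(R^C)$ when $\hat y=(p,0)$. We may therefore put $\hat y=(p,0)$ with negligible error.

Then $q=\hat q$. With $w'=w+w_0\tau$, the quadratic form of $\bar H_+$ is

$$\Big\|K^{1/2}\Big(Pw'-\frac{\mu w_0\,p}{\|p\|^2}\Big)\Big\|^2+\mu w_0^2+\frac{(p^Tw'+\mu w_0)^2}{p^T\xi+\mu}.$$

Setting $w_0=0$ gives $K_+$. From $K\xi=p$ we find

$$K_+\xi=\frac{p^T\xi}{\|p\|^2}\Big(\frac p{\hat q}-PKp\Big).$$

Comparing coefficients now shows that the form equals

$$(w'+w_0\chi\xi)^TK_+(w'+w_0\chi\xi)+(1+\chi)\mu w_0^2,$$

which gives $\tau_+$ and $\mu_+$. Finally $\xi_+=(1+\chi)\xi-\omega\hat qp$, and multiplication by $K_+$ gives $p_+$. ∎

**Lemma 3.3 (long steps)** Let $c_t=(1+r+r^2)t^2$. Suppose the state is moderate and

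$$p=c_t\,e\,(\pi-a)\tag{3.3}$$

for a vector $\pi=O(R^C)$. Then the step along $-\bar Hg$ with $t_+=rt$ satisfies (1.5). Up to negligible errors,

$$qc_t\mu=1,\qquad K_+=K,\qquad \tau_+=-\pi,\qquad \xi_+=-(\tau+\pi)/r^3.$$

**Proof:** The quantities $p$, $\xi$ and $e-\mu$ are negligible. In particular $e>0$, so the step length is positive. The step is exactly

$$s=\big((r^3-1)t^3(\pi-a),\ (r-1)t\big).$$

By (2.5), $y=(r^3-1)t^3(\pi,1)+O(t^4R^C)$. Likewise, for bounded $\theta$, $\varphi(\theta)=(1-(1-r)\theta)^3$ up to a negligible error. Conditions (1.5) follow from the choice of $r$.

We again omit negligible errors. Then $q=1/(c_t\mu)$ in the relative sense stated, and $V(w,w_0)=(w-w_0\pi,0)$. By (2.4), the new quadratic form is $(w-w_0\pi)^TK(w-w_0\pi)+\mu w_0^2$. Finally $\zeta_+=\pi+(\zeta-\pi)/r^3$ and $\zeta=-\tau$, which gives $\xi_+$. ∎

The two formulas for $\varphi$ also yield constants $0<\theta_0<\theta_1$ such that $\varphi(\theta_0)>\beta_2$ and $\int_0^{\theta_1}\varphi<0$ for both kinds of step. By convexity,

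$$\theta s\ \text{ violates the weak Wolfe conditions whenever }\ \theta\notin[\theta_0,\theta_1].\tag{3.4}$$

We next write (3.2) in eigenvector coordinates. Let $h_1>\dots>h_m$ be the eigenvalues of $K$, with orthonormal eigenvectors $v_l$, and put

$$p_l=v_l^Tp,\qquad E_l=p_l^2/h_l.$$

We shall always have $h_l\asymp R^{-7(l-1)}$, so that $\mu$ is bounded below. We say that *level $l$ dominates* if

$$p_j=O(|p_l|/R)\ \ (j<l),\qquad E_j=O(E_l/R^2)\ \ (j>l),\qquad \mu=O(E_l).$$

The symbol $\doteq$ denotes equality up to a factor $1+O(R^{-2})$.

**Lemma 3.4** If level $l$ dominates, then $\chi\doteq\mu/E_l$ and $\hat q\doteq(1+\chi)/h_l$. The matrix $K_+$ of (3.2) has unit eigenvectors $v_j^+=v_j+O(1/R)$, and

$$h_l^+\doteq\frac{h_l}{1+\chi},\qquad h_j^+\doteq h_j\quad(j\ne l),$$

$$p_l^+\doteq(1-\omega)p_l,\qquad p_j^+\doteq(1+\chi)p_j\quad(j>l),\qquad p_j^+\doteq-(1+\chi)\frac{h_j}{h_l}\,p_j\quad(j<l).$$

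**Proof:** Let $u_i=v_i^Tu$. Dominance implies

$$u_i^2\max\{1,h_l/h_i\}=O(R^{-2})\qquad(i\ne l).\tag{3.5}$$

Hence $\|p\|^2\doteq p_l^2$ and $p^T\xi\doteq E_l$, which gives $\chi$ and $\hat q$. The vector $v_l^+=\operatorname{sign}(p_l)u$ is an eigenvector of $K_+$ with eigenvalue $1/\hat q$, and $u^Tp_+=(1-\omega)\|p\|$. This settles the index $l$.

Fix $j\ne l$ and let $h\in[h_j/2,2h_j]$. For $i\ne j$,

$$\frac{|h_l-h|}{|h_i-h|}\asymp\frac{\max\{h_l,h_j\}}{\max\{h_i,h_j\}}\le\min\big(\max\{1,h_l/h_i\},\ \max\{1,h_l/h_j\}\big).\tag{3.6}$$

It follows from (3.5–6) that

$$F(h):=\sum_{i\ne j}\frac{u_i^2}{h_i-h}\doteq\frac1{h_l-h},\qquad \frac{u_j^2}{F(h)}=O(R^{-2}h_j).$$

By the intermediate value theorem, the equation $h=h_j+u_j^2/F(h)$ has a root $h\doteq h_j$. For this root put

$$\alpha=-\frac{u_j}{F(h)},\qquad w=v_j+\alpha\sum_{i\ne j}\frac{u_i}{h_i-h}\,v_i.$$

Then $u^Tw=0$ and $Kw=hw+\alpha u$, so $K_+w=hw$. Bounding the minimum in (3.6) by the geometric mean shows that $\|w-v_j\|=O(1/R)$, and hence $\|w\|\doteq1$. Finally

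$$w^Tp_+=-\hat q\alpha\|p\|\doteq\hat q(h_l-h_j)p_j,$$

which gives both remaining formulas. ∎

The gaps between the eigenvalues are at least $R^{-C}$. The errors in Lemmas 3.2–3 therefore have negligible effect on $h_j$, $v_j$ and $p_j$. We always orient $v_j^+$ to be near $v_j$.

**Proof of Theorem 3.1:** Put $\Lambda=r^{-1/N}$ and $b=4m^2$. In round $J=J_0,J_0+1,\dots$ we take $R=\Lambda^J$. At the start of each round we require

$$t\,r^{-J},\quad h_lR^{7(l-1)},\quad |v_l^T\xi|R^{-b}\ \in[\tfrac12,2]\quad(1\le l\le m),\qquad \|\tau\|\le R^{b+1}.\tag{3.7}$$

Initially we take $x_0=(0,r^{J_0})$ with $J_0$ large. We choose $K$ and $\tau$ so that the first three expressions in (3.7) equal 1, and put $H_0=R^7\bar H_0$.

*(a) The schedule.* Let $T=\lfloor\log R/\log(1/\eta)\rfloor$. For part (i) put $T_1=\dots=T_m=T$. For part (ii) change $T_1$ to 0.

We define recursively a *move* $\mathcal M(l,\sigma)$, whose purpose is to bring $p_l$ to the value $\sigma$. Arguments are evaluated when a move is called.

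> $\mathcal M(l,\sigma)$: For $j=l-1,\dots,1$ in turn, perform $\mathcal M(j,\eta p_j)$ a total of $T_j$ times, and then perform $\mathcal M(j,p_l/R)$. Finally take one short step with $\omega=1-\sigma/p_l$, called a step of level $l$.

This move has $\prod_{j<l}(T_j+2)$ steps. Let $\chi_l=\Lambda^{7(l-1)}-1$, and let $\sigma_1,\dots,\sigma_m\in[-R^{-7m},R^{-7m}]$ be parameters to be chosen in (d). A round consists of the following stages.

1. Perform $\mathcal M(m,\eta p_m)$ a total of $T_m$ times.
2. For $l=m,\dots,2$ in turn, perform $\mathcal M(l,\sqrt{\mu h_l/\chi_l})$ and then $\mathcal M(l,\sigma_l)$.
3. Perform $\mathcal M(1,\sigma_1)$.
4. Take a long step.

The number of steps is $\asymp J^m$ in case (i), and $\asymp J^{m-1}$ in case (ii). Factors $1+O(R^{-2})$ therefore accumulate over a round to $1+O(1/R)$. We write $\sim$ for equality up to such a factor. In (b) and (c) we first omit the negligible errors, and account for them at the end of (c).

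*(b) The effect of a move.* Call the state *ready at level $l$* if

$$E_j\ge R^4E_{j+1}\ \ (j<l),\qquad E_j=O(E_l/R^2)\ \ (j>l),\qquad \mu=O(E_l).$$

Suppose $\mathcal M(l,\sigma)$ starts in such a state, with $|\sigma|\le\eta|p_l|$. Let $E_l^\circ$ be the starting value of $E_l$. We claim that the level of each step dominates when the step is taken, that $\chi=O(R^{-2})$ at every step except possibly the last, and that the move ends with

$$p_l\sim\sigma,\qquad E_j\asymp R^{7(l-j)-2}E_l^\circ\quad(j<l).\tag{3.8}$$

We use induction on $l$. When the loop reaches the index $j$, we assert that

$$E_i\ge R^4E_{i+1}\ \ (i<j),\qquad E_j\ge R^4E_l,\qquad E_i=O(E_l)\ \ (i>j).\tag{3.9}$$

For $j=l-1$ this follows from readiness. Since $\eta^{T_j}\ge1/R$, the repeated moves at level $j$ leave $E_j\ge\frac12R^2E_l$. Each of them restores the first condition of (3.9), by (3.8) at level $j$. Thus all $T_j+1$ moves start ready at level $j$, with $\mu=O(E_j/R^2)$.

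By the induction hypothesis and Lemma 3.4, these moves change $\mu$, the eigenvalues and $p_{j+1},\dots,p_m$ only by factors $\sim1$. The last of them has an admissible target $p_l/R$. It leaves $p_j\sim p_l/R$, so that $E_j\le E_l$. If $j>1$, it also leaves $E_{j-1}\ge R^4E_l$, by (3.8). This proves (3.9) for $j-1$.

After the loop, $p_j\sim p_l/R$ for all $j<l$. So level $l$ dominates, and $|1-\omega|\le2\eta$. Lemma 3.4 applied to the last step gives (3.8). For $l=1$ only this last argument is needed.

*(c) Stages 1–3.* By (3.7), the round starts with $E_j/E_{j+1}\asymp R^7$. Since $E_m\asymp R^{2b-7(m-1)}$ and $\mu\asymp R^{7m(m-1)/2}$, we also have $E_m\ge R^4\mu$. Hence every move of stage 1 starts ready, and the stage ends ready at level $m$ with $\mu=O(E_m/R^2)$.

Suppose stage 2 reaches the index $l$ in a state ready at level $l$, with $\mu=O(E_l/R^2)$. Its first move leaves $\mu/E_l\sim\chi_l$. For $j>l$ we have $p_j=O(R^{-7m})$, so $E_j=O(R^{-7})$. The state is therefore again ready at level $l$.

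The last step of the second move has $\chi\sim\chi_l$. It thus divides $h_l$ by a factor $\sim\Lambda^{7(l-1)}$. By (3.8), it leaves the state ready at level $l-1$, with $E_{l-1}\asymp R^5\mu$. So the argument continues through stages 2 and 3. The targets in these stages are admissible, since they are $O(|p_l|/R)$.

Only $m-1$ steps of the round fail to have $\chi=O(R^{-2})$, and these have $\chi=O(1)$. At a step of level $l$ we have $p_j\sim p_l/R$ for $j<l$. Lemma 3.4 then shows that $\max_j|v_j^T\xi|$ grows by a factor of at most $(1+\chi)(1+O(R^{-2}))$. Hence, throughout the round,

$$\xi=O(R^b),\qquad \|\tau\|\le R^{b+1}+O(R^b\log^mR).\tag{3.10}$$

Since $\zeta-z/t^3-a$ is negligible, $z/t^3=O(R^{b+1})$ as well. At a step of level $l$ the quantity $E_l$ is bounded below, so $|p_l|\ge c\sqrt{h_m}$. All targets other than the $\sigma_l$ have modulus at least $c\sqrt{h_m}/R$.

These exponents depend only on $n$. By induction on the steps, the state stays moderate and Lemma 3.2 applies. Its negligible errors are absorbed in the factors $1+O(R^{-2})$, except in a coordinate $p_l$ that has been sent to $\sigma_l$. There they sum to a negligible amount, which preserves the bound $p_l=O(R^{-7m})$ used above. At the end of stage 3 we therefore have

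$$p_l=\big(1+O(1/R)\big)\,\sigma_l\prod_{j<l}(1+\chi_j)+\text{negligible},\tag{3.11}$$

uniformly in the parameters.

*(d) The long step.* In the state reached after stage 3, put

$$\pi=-\tau-r^3(\Lambda R)^b\sum_lv_l,\qquad Z_l=v_l^T\big(p-c_te(\pi-a)\big).$$

The number and order of the steps do not depend on $(\sigma_1,\dots,\sigma_m)$, and the eigenvalues remain simple. So $Z_1,\dots,Z_m$ are continuous on the cube of parameters. The term containing $c_t$ is negligible. By (3.11), $Z_l$ is positive on the face $\sigma_l=R^{-7m}$ and negative on the opposite face.

The Poincaré–Miranda theorem [9] states that $m$ continuous functions on an $m$-cube with these signs have a common zero. We choose the parameters at such a zero. Then (3.3) holds exactly, and we take the long step.

By Lemma 3.3, the new $\xi$ differs negligibly from $(\Lambda R)^b\sum_l v_l$. By (3.10), the new $\tau$ has norm at most $(\Lambda R)^{b+1}$. From one round to the next, the first two expressions in (3.7) change by factors $1+O(\Lambda^{-J})$. These errors are summable. So if $J_0$ is large, (3.7) holds in every round.

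*(e) The rate.* If $x_k$ belongs to round $J$, then $f_k\ge ct^4\ge c'r^{4J}$. Counting the steps of the earlier rounds gives $J\le Ck^{1/(m+1)}$ in case (i), and $J\le Ck^{1/m}$ in case (ii). This proves both lower bounds.

It remains to consider the unit step in case (ii). Since $T_1=0$, steps of level 1 alternate with steps of other kinds. At level 1 we have $q\asymp1$. At higher levels and at long steps we have $q\ge cR^7$. By (2.3), the unit step at iteration $k$ is $\theta s_k$ with $\theta=q_{k-1}/(\omega_kq_k)$, where $q_{-1}=\Lambda^{7J_0}$. This number lies outside $[\theta_0,\theta_1]$, so (3.4) applies. ∎

In case (ii) the factors $\gamma_k=q_k/q_{k-1}$ tend alternately to 0 and to $\infty$. The one-variable example of [13] therefore need not predict their behavior in several variables. We also note that a linear change of variables turns $H_0$ into the identity. Slow runs with $H_0=I$ thus exist on convex quartic polynomials.

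## 4. Relation to the unscaled BFGS method

One might suspect that Theorem 3.1 reflects only the freedom allowed by (1.5). We rule this out by checking that the BFGS method has no such runs. The proof uses the trace and determinant technique of Powell [12] and Byrd and Nocedal [4], with a metric that follows the level sets.

**Theorem 4.1** Let $f$ be simply singular. Every run of the BFGS method satisfies $f_k\le e^{-ck}$ for some $c>0$ and all sufficiently large $k$.

**Proof:** Powell [12] showed that BFGS with Wolfe steps drives $f$ to its minimum whenever $f$ is convex and $C^2$ with bounded level sets. We may therefore assume that $f_0$ is as small as we wish.

In this proof let $B=H^{-1}$, $\nu=g^THg$, $B^0=B-gg^T/\nu$ and $b=s^TBs/s^Ty\asymp\Delta/\nu$. Then

$$B^0s=0,\qquad B_+=B^0+yy^T/s^Ty,\qquad \det B_+=(\det B)/b.$$

By (2.2),

$$\operatorname{tr}B_k+\sum_{i<k}\|g_i\|^2/\nu_i\le Ck\qquad(k\ge1).\tag{4.1}$$

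Let $G_i=\operatorname{diag}(I,6\sqrt{f_i})$. By (2.6), uniformly on $\{f\le f_i\}$,

$$G_i^{-1/2}\,\nabla^2f\,G_i^{-1/2}=\operatorname{diag}\big(I,\ t^2/(2\sqrt{f_i})\big)+o(1)\preceq2I\qquad\text{as } f_i\to0.\tag{4.2}$$

Hence $y^TG^{-1}y\le2s^Ty$.

Put $\beta=1-\beta_2^2$, $\kappa=\beta/16$ and $\sigma=\beta/\kappa^2$. For a small $\varepsilon>0$, define $r_i=\max\{0,\|z_i\|-\varepsilon\sqrt{f_i}\}$, $\delta_i=\log(f_i/f_{i+1})$, and

$$\Psi=\log\big(g^T(B+\sigma G)^{-1}g+r^2\big)+2\log\det(B+\sigma G)-\kappa\log\det B.$$

For one iteration write

$$\|w\|_*^2=w^T(B^0+\sigma G)^{-1}w,\qquad A=\|g\|_*^2/\nu,\qquad X=\|g\|_*^2+r^2,\qquad X'=\|g_+\|_*^2+r_+^2.$$

We have $e^{-\delta/2}G\preceq G_+\preceq G$ and $\|y\|_*^2\le2s^Ty/\sigma$. The rank-one formulas for inverses and determinants give

$$\Psi_+-\Psi\le\log(X'/X)-\log(1+A)+\kappa\log b+\kappa/4+\delta/2.\tag{4.3}$$

Since $B^0s=0$, every vector $w$ has the orthogonal decomposition

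$$\|w\|_*^2=\frac{(w^Ts)^2}{\sigma s^TGs}+\Big\|w-\frac{w^Ts}{s^TGs}\,Gs\Big\|_*^2.\tag{4.4}$$

Let $\theta\in(0,1]$ be the share of the first term when $w=g$. Then $b=\sigma\theta A\,s^TGs/s^Ty$.

We next show that $X'\le CX$ at every iteration. If $\|z_i\|^2\le f_i$, then $t_i^4\ge f_i$. So the matrix in (4.2) is uniformly positive definite along a fixed fraction of the step, and $s^TGs\asymp\Delta$. It follows that $X\ge c\Delta$, $b\le CA$ and $r_+\le r+C\sqrt\Delta$. If instead $\|z_i\|^2>f_i$, then $X\ge f_i/4$, while $\Delta$ and $r_+^2$ are $O(f_i)$. In both cases $X'\le CX$.

We now distinguish three kinds of iteration.

*Case 1: $\|z_i\|\le\frac\varepsilon2\sqrt{f_i}$ and $\delta\le\varepsilon^3$.* Here $s^TGs\le C\varepsilon^3f_i$. So $r=r_+=0$, and the matrix in (4.2) is $I+O(\varepsilon)$ along the step. Thus $\|y-Gs\|_*\le C\varepsilon\|g\|_*$. By (4.4) and (1.5),

$$X'/X\le1-\beta\theta+O(\varepsilon),\qquad b=\sigma\theta A\,(1+O(\varepsilon)).$$

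Since $1+A\ge(A/\kappa)^\kappa$, inequality (4.3) yields

$$\Psi_+-\Psi\le-\beta\theta+\kappa\log(\beta\theta/\kappa)+\kappa/4+O(\varepsilon)\le-\kappa/2,$$

once $\varepsilon$ is fixed small enough.

*Case 2: $\|z_i\|\le\frac\varepsilon2\sqrt{f_i}$ and $\delta>\varepsilon^3$.* Since $b\le CA$, we have $\Psi_+-\Psi\le C+\delta/2$.

*Case 3: $\|z_i\|>\frac\varepsilon2\sqrt{f_i}$.* By (2.5), $\|g\|^2\ge cf_i$. Hence $b\le C\delta\|g\|^2/\nu$, and

$$\Psi_+-\Psi\le C+\kappa\log(\delta\|g\|^2/\nu)+\delta/2.$$

Consequently, for every $\varepsilon'>0$ there is a $C'$ such that in all three cases

$$\Psi_+-\Psi\le-\kappa/2+\varepsilon'\|g\|^2/\nu+C'\delta.$$

Choose $\varepsilon'$ small and sum, using (4.1). We obtain

$$\Psi_k\le\Psi_0-\kappa k/4+C'\log(f_0/f_k).$$

On the other hand, (4.1) and $\|g_k\|\ge f_k/\|x_k\|$ give $\Psi_k\ge-C\log(1/f_k)-C\log k$. Therefore $\log(1/f_k)\ge ck$ for large $k$. ∎

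## 5. Summary and concluding remarks

On every simply singular function of $n$ variables, the slowest strong Wolfe runs of the self-scaling BFGS method have error $\exp(-\Theta(k^{1/n}))$. This is also the worst case over convex polynomials in $n\ge2$ variables with a unique minimizer. On a simply singular function, an accuracy of $d$ digits can thus take on the order of $d^n$ iterations with the scaling (1.4), and takes $O(d)$ iterations without it. Singularity of the Hessian is therefore not by itself a reason to scale.

The lower bounds are worst-case statements. They choose $H_0$ and the step lengths allowed by (1.5), and do not describe typical starts or a particular line search code. They also do not cover the other scaling factors of Oren and Luenberger.

If the unit step must be taken whenever it is acceptable and $n\ge3$, our results place the worst-case exponent between $1/n$ and $1/(n-1)$. We have not determined its exact value, nor whether that rule restores linear convergence when $n=2$.

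## References

[1] M. Al-Baali, "Global and superlinear convergence of a restricted class of self-scaling methods with inexact line searches, for convex functions", Computational Optimization and Applications 9 (1998) 191–203.

[2] A. Asl and M. L. Overton, "Analysis of limited-memory BFGS on a class of nonsmooth convex functions", IMA Journal of Numerical Analysis 41 (2021) 1–27.

[3] K. W. Brodlie, "An assessment of two approaches to variable metric methods", Mathematical Programming 12 (1977) 344–355.

[4] R. H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization", SIAM Journal on Numerical Analysis 26 (1989) 727–739.

[5] D. W. Decker and C. T. Kelley, "Broyden's method for a class of problems having singular Jacobian at the root", SIAM Journal on Numerical Analysis 22 (1985) 566–574.

[6] J. E. Dennis and J. J. Moré, "Quasi-Newton methods, motivation and theory", SIAM Review 19 (1977) 46–89.

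[7] L. Ding, Q. Jin, J. Yang and B. Zhou, "On the complexity of BFGS method for smooth convex optimization without strong convexity", arXiv:2608.16009 (2026).

[8] Q. Jin, T. Ren, N. Ho and A. Mokhtari, "Statistical and computational complexities of BFGS quasi-Newton method for generalized linear models", Transactions on Machine Learning Research (2024).

[9] W. Kulpa, "The Poincaré–Miranda theorem", American Mathematical Monthly 104 (1997) 545–550.

[10] J. Nocedal and Y. Yuan, "Analysis of a self-scaling quasi-Newton method", Mathematical Programming 61 (1993) 19–37.

[11] S. S. Oren and D. G. Luenberger, "Self-scaling variable metric (SSVM) algorithms I: criteria and sufficient conditions for scaling a class of algorithms", Management Science 20 (1974) 845–862.

[12] M. J. D. Powell, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches", in: R. W. Cottle and C. E. Lemke, eds., Nonlinear Programming (SIAM-AMS Proceedings, vol. IX, 1976).

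[13] R. B. Schnabel, "On the Q-superlinear convergence of self-scaling quasi-Newton methods", report no. CU-CS-144-78, Department of Computer Science, University of Colorado, Boulder (1978).

[14] D. F. Shanno and K. H. Phua, "Matrix conditioning and nonlinear optimization", Mathematical Programming 14 (1978) 149–160.
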